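# Mismatched neural codes impose a worst-case speed limit on systems consolidation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In systems consolidation, an early site of plasticity learns from errors and then teaches a late site. Alemi, Aksay, and Goldman showed that this process is stable when the late site learns slowly enough relative to the early site, in models where both sites receive the same input. Here we give each site its own population code, with analytic and possibly nonlinear tuning curves, and ask when stability is lost. We prove a converse Lyapunov theorem for any number of sites whose codes are sufficiently rich. For two sites, each code needs only to resolve two stimulus dimensions and to have five independent tuning curves. If two such codes differ in representational similarity, then no ratio of learning rates is safe: for any nonzero relative size $\mu$ of the perturbation to the teaching signal, some periodic schedule of stimuli and perturbations makes the weights grow exponentially. A speed limit reappears when stimuli are interleaved within a time $T$. Suppose that the late code is a linear readout of the early code, that the codes differ locally, that $\mu\le 1/2$, and that the early site is sufficiently fast. Then the worst-case limit on the late learning rate is of order $1/(\mu T)$, and a faster early site does not raise it. We compute the limit exactly for a sinusoidal stimulus and a fast early site. We also find the weakest direct error input to the late site that makes rich, mismatched codes stable at all learning rates.

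## I. INTRODUCTION

Many memories are acquired in one brain area and retained in another [1]. In models of cerebellar learning, errors train the cerebellar cortex, and the cortical output trains the downstream nuclei [2–4]. The second site never sees the error, yet its plasticity changes the error seen by the first. Consolidation is therefore a feedback process, and it is natural to ask how fast it can run.

Alemi, Aksay, and Goldman [5] approached this question with a Lyapunov function. For early and late learning rates $\eta_1$ and $\eta_2$, and a teaching signal perturbed by at most a fraction $\mu$, they proved stability when $\eta_2/\eta_1\le1-\mu$. They noted that the condition is only sufficient, and they expected the principle of slow consolidation to extend to networks with nonlinear basis functions. Their proofs use the fact that both sites receive the same presynaptic activity. In the cerebellum, however, Purkinje cells read a granule cell expansion of the mossy fiber input to the nuclei, and behavioral evidence suggests that different signals are subject to learning at the two sites [6].

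Showing that a limit is unavoidable requires a converse to the Lyapunov argument. General converse theorems for switched linear systems supply convex Lyapunov functions [7,8], but these need not be quadratic [9] and are rarely explicit. Diagonal quadratic functions give sufficient conditions for networks of passive elements [10]. Sharp worst-case rates are known for a single learning site with time-varying input [11], and sparse random feedback can destabilize a single learner [12]. None of these results says whether two sites with different codes can be coupled safely.

We show that, for rich codes, the absence of divergence forces a quadratic Lyapunov function that couples only sites with identical representational similarity (Theorem 1). It follows that slow consolidation cannot protect a circuit with mismatched codes against every schedule, so the expected extension of Ref. [5] fails in the worst case. We then identify what replaces the ratio $\eta_2/\eta_1$. When the early site is fast and the late code is a linear readout of the early code that differs from it locally, the relevant quantity is the product of $\eta_2$ and the time over which stimuli are interleaved (Theorem 2). Interleaving has long been advocated as a protection against interference [1]. Here it emerges as a condition for dynamical stability.

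## II. RESULTS

### A. Consolidation model with population codes

Stimuli $x$ range over a connected open set $\mathcal X\subset\mathbb R^d$. Site $i$ receives a *code* $\phi_i:\mathcal X\to\mathbb R^{N_i}$. Throughout, codes are real analytic, bounded, and nowhere zero, and their values span $\mathbb R^{N_i}$. The last condition only removes weight directions that neither change nor affect the output. We write

$$\hat\phi_i=\phi_i/|\phi_i|,\qquad \rho_i(x,x')=\hat\phi_i(x)\cdot\hat\phi_i(x').$$

The function $\rho_i$ is the cosine form of representational similarity [13]. Two codes are *matched* if $\rho_i\equiv\rho_j$, and *mismatched* otherwise.

The two-stage circuit has output $w_1\cdot\phi_1+w_2\cdot\phi_2$ and target $w^*\cdot\phi_2$. Its deviations from the consolidated state are $v_1=w_1$ and $v_2=w_2-w^*$. Put

$$a=v_1\cdot\phi_1,\qquad b=v_2\cdot\phi_2,\qquad e=a+b,$$

so that $a$ is the early output and $e$ is the error. The learning rules of Ref. [5] become

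$$\dot v_1=-\eta_1\,s\,e\,\phi_1,\qquad \dot v_2=\eta_2\,a\,\phi_2,\qquad |s(t)-1|\le\mu<1. \tag{1}$$

Here $se=e+\xi$ is the teaching signal, with the same perturbation class $|\xi|\le\mu|e|$ as in Ref. [5]. The rates are positive, and $\alpha=\eta_2/\eta_1$.

A *schedule* is a measurable choice of $x(t)$ and $s(t)$. A circuit is *stable* if $|v(t)|\le C|v(0)|$ for all $t\ge0$, with one constant $C$ for all schedules. It *diverges* if some periodic, piecewise constant schedule has an exponentially growing solution. The standard theorems that we use are stated in Appendix B.

### B. Stability with a shared code or an exact teaching signal

If $\phi_1=\phi_2$, the function $L=\frac12(|v_1+v_2|^2+|v_2|^2)$ of Ref. [5] satisfies $\dot L=-(\eta_1s-\eta_2)e^2-\eta_2b^2$. This gives stability for $\alpha\le1-\mu$.

For arbitrary codes, consider instead

$$L_0=\frac{|v_1|^2}{2\eta_1}+\frac{|v_2|^2}{2\eta_2},\qquad \dot L_0=-a^2-(s-1)ae. \tag{2}$$

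When $\mu=0$, this gives stability at all learning rates.

Thus a mismatch alone is harmless, and a perturbation alone is harmless when consolidation is slow. We next show that their combination behaves differently.

### C. Converse Lyapunov theory for circuits with several codes

#### 1. Theory

Consider $n\ge2$ sites, each taught by a linear combination of the site outputs:

$$\dot v_i=\hat\phi_i(x)\sum_{j=1}^nA_{ij}(x,s)\,z_j,\qquad z_j=v_j\cdot\hat\phi_j(x). \tag{3}$$

The parameter $s$ ranges over a fixed set. The matrices $A(x,s)$ are uniformly bounded, invertible, and continuous in $x$. Equation (1) corresponds to

$$A=\Gamma\begin{pmatrix}-\eta_1s&-\eta_1s\\ \eta_2&0\end{pmatrix}\Gamma,\qquad \Gamma=\operatorname{diag}(|\phi_i(x)|). \tag{4}$$

Let $H=n(n+1)/2$. We call the codes *rich* if, for each $i$, the derivative $D\hat\phi_i$ has rank at least $n$ somewhere and $N_i\ge n+H$. For two sites this means rank two and $N_i\ge5$.

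A *certificate* is a nonzero symmetric positive semidefinite $n\times n$ matrix $P$ such that $P_{ij}=0$ whenever codes $i$ and $j$ are mismatched, and

$$PA(x,s)+A(x,s)^\top P\preceq0 \tag{5}$$

for all $x$ and $s$.

**Theorem 1.** *Consider Eq. (3) with rich codes.*

*(a) If there is a positive definite certificate, the circuit is stable.*

*(b) If there is no certificate, the circuit diverges.*

*If the matrices $A(x,s)$ have no common invariant subspace other than $0$ and $\mathbb R^n$, then every certificate is positive definite, so these two cases are exhaustive.*

*Proof.* Matched normalized codes have the same inner products, so they differ by an orthogonal map. After rotating the weights we may take them to be equal. The function $L=\sum P_{ij}\,v_i\cdot v_j$, summed over matched pairs, then satisfies $\dot L=z^\top(PA+A^\top P)z\le0$. This proves (a).

If $Py=0$, the negative semidefinite form in Eq. (5) vanishes at $y$, and hence $PAy=0$. So $\ker P$ is a common invariant subspace, which proves the last assertion.

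For (b), we assume that the circuit does not diverge and construct a certificate.

*Step 1: a convex Lyapunov function.* No product of time-one propagators of piecewise constant schedules has spectral radius above one. By the Berger–Wang theorem,

$$V_\varepsilon(v)=\sup\,\exp(-\varepsilon t)\,|v(t)|$$

is therefore a finite norm for each $\varepsilon>0$. The supremum is over $t\ge0$ and all such schedules, with $v(0)=v$. Along solutions, $V_\varepsilon$ grows at most by the factor $\exp(\varepsilon t)$.

Rescale $V_\varepsilon$ to have maximum one on the unit sphere. The rescaled norms are 1-Lipschitz, so along a sequence $\varepsilon\to0$ they converge to a nonzero seminorm $V$ that never increases. This is the usual extremal norm construction [7].

For a subgradient $p=(p_1,\dots,p_n)\in\partial V(v)$, define $f_i(x)=p_i\cdot\hat\phi_i(x)$. Since $p\cdot\dot v\le0$,

$$f(x)^\top A(x,s)\,z(x)\le0\quad\text{for all }x,s. \tag{6}$$

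*Step 2: stimuli at which all outputs vanish.* Call $x$ a *regular zero* of $v$ if $z(x)=0$ and $Dz(x):\mathbb R^d\to\mathbb R^n$ is onto. Expand Eq. (6) about such a point.

The first-order term gives $f(x)^\top A\,Dz\,h\le0$ for every $h$, so $f(x)=0$. The second-order term then gives $(Df\,h)^\top A\,Dz\,h\le0$. Adding to $h$ an arbitrary multiple of a vector $h_0\in\ker Dz$ shows that $Df\,h_0=0$. Hence there is a unique matrix $P(x)$, which also depends on $v$ and $p$, with

$$Df(x)=P(x)\,Dz(x),\qquad P(x)^\top A(x,s)+A(x,s)^\top P(x)\preceq0\ \text{ for all }s. \tag{7}$$

*Step 3: comparing two zeros.* Call a smooth local vector field $X$ on weight space *neutral* if $p\cdot X(v)=0$ for all $v$ in its domain and all $p\in\partial V(v)$.

The one-sided derivative of $V$ along a neutral field is $\max_p p\cdot X=0$, so its flow preserves $V$. For two neutral fields, the commutator of the flows gives a curve $v+t^2[X,X'](v)+o(t^2)$ on which $V$ is constant. Thus $p\cdot[X,X']\le0$. Exchanging the fields gives equality, so the bracket is neutral.

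By the implicit function theorem, a regular zero $x$ of $v$ can be continued to a smooth choice $\chi(v')$ of regular zero for $v'$ near $v$. Let $X_i(v')$ have $i$th block $\hat\phi_i(\chi(v'))$ and all other blocks zero. It is neutral by Step 2.

Differentiating the identity $z(\chi(v');v')=0$ in a direction $y$ gives $Dz\,D\chi\,y=-(y_j\cdot\hat\phi_j(x))_j$. By Eq. (7),

$$p\cdot DX_i\,y=Df_i\,D\chi\,y=-\sum_jP_{ij}(x)\;y_j\cdot\hat\phi_j(x). \tag{8}$$

Let $x'$ also be a regular zero of $v$, with fields $X'_j$. Then $p\cdot[X_i,X_j']=0$ reads

$$P_{ij}(x)\,\rho_j(x,x')=P_{ji}(x')\,\rho_i(x,x'). \tag{9}$$

Taking $x'=x$ shows that $P(x)$ is symmetric. It is also positive semidefinite. Indeed, $V$ is constant along the flow $v(t)$ of $X=\sum c_iX_i$, so $p\cdot(v(t)-v)\le0$. The second-order term of this inequality gives $-c^\top P(x)c=p\cdot DX\,X\le0$.

Call the pair $(x,x')$ *separating* if every $\rho_i(x,x')$ is nonzero and $\rho_i(x,x')^2\ne\rho_j(x,x')^2$ for all mismatched $i,j$. For such a pair, combine Eq. (9) with the same equation with $i$ and $j$ exchanged. The result is

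$$P(x)=P(x'),\qquad P_{ij}(x)=0\ \text{ for mismatched }i,j. \tag{10}$$

Separating pairs are open and dense. This is because $\rho_i$ and $\rho_i+\rho_j$ are analytic and nonzero on the diagonal, while $\rho_i-\rho_j\not\equiv0$ for mismatched codes.

*Step 4: prescribing $H$ zeros.* Consider tuples $(x_1,\dots,x_H)$ such that, for every $i$ and $k$,

$$\dim\big(\operatorname{span}\{\hat\phi_i(x_l)\}_{l\le H}+\operatorname{range}D\hat\phi_i(x_k)\big)\ge H+n. \tag{11}$$

For fixed $i$ and $k$, such a tuple exists. Start at a point $x_k$ of rank at least $n$, where $\hat\phi_i(x_k)$ and $n$ directional derivatives are independent, and add $H-1$ code vectors that preserve independence. Each condition therefore holds wherever a certain nonzero analytic minor does not vanish. So the set $\mathcal G$ of tuples that satisfy all these conditions, and whose pairs are all separating, is open and dense.

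Fix a tuple in $\mathcal G$, and let $v$ range over the linear space on which $z(x_1)=\dots=z(x_H)=0$. By Eq. (11), the rows of $Dz(x_k)$ range independently over spaces of dimension at least $n$. They can therefore be chosen linearly independent. Regularity of $x_k$ thus fails only on a proper algebraic subset, and some $v$ has all $H$ points as regular zeros.

*Step 5: the matrices $P(x)$ do not all vanish.* Keep this tuple and this $v$. Consider all triples $(x,v',p)$ in which $v'$ is near $v$, the point $x$ is a zero of $v'$ near $x_1$, and $p\in\partial V(v')$. For small enough neighborhoods, $x$ is regular and forms a tuple in $\mathcal G$ with the continuations of $x_2,\dots,x_H$.

Suppose that $P(x)=0$ for all these triples. We show by induction that every partial derivative $\partial^If_j(x)$ vanishes for all of them. Order zero is Step 2.

If the claim holds for a multi-index $I$, then the field $Y$ with $j$th block $(\partial^I\hat\phi_j)(\chi(\cdot))$ and other blocks zero is neutral, for any continuation $\chi$ of $x$. Equation (8) gives $p\cdot DX_i\,Y=0$. Neutrality of $[X_i,Y]$ then gives

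$$D(\partial^If_j)(x)\,h=0,\qquad h=D\chi\,X_i.$$

The vector $h$ can be any solution of $Dz\,h=-\mathbf 1_i$, where $\mathbf 1_i$ is the $i$th coordinate vector. To realize a given solution, continue the zero inside an $n$-dimensional affine plane that contains the direction $h$ and is transverse to $\ker Dz$. As $i$ varies, these solutions span $\mathbb R^d$. This completes the induction.

By analyticity $f\equiv0$, and so $p=0$ because the codes span. Then $V(v')=p\cdot v'=0$ on an open set, which is impossible for a nonzero seminorm.

*Step 6: one matrix for all stimuli.* Let $\mathcal K_x$ be the compact convex set of positive semidefinite matrices of trace one that have the required zero entries and satisfy Eq. (5) at $x$ for all $s$.

By Step 5 and Eqs. (7) and (10), the intersection $\mathcal K_{x_1}\cap\dots\cap\mathcal K_{x_H}$ is nonempty for a dense set of tuples. By compactness and continuity, it is nonempty for every tuple. The sets lie in an affine space of dimension $H-1$, so Helly's theorem gives a matrix common to all of them. This is a certificate. ∎

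#### 2. Consequences for consolidation

When all codes are mismatched, a certificate is diagonal. The factors $\Gamma$ in Eq. (4) then have no effect on Eq. (5).

**Corollary 1 (no safe ratio).** *Let two codes be rich and mismatched, and let $0<\mu<1$. Then Eq. (1) diverges for every $\eta_1,\eta_2>0$. This remains true if $s$ is any prescribed, continuous, nonconstant function of the stimulus with $|s-1|\le\mu$.*

*Proof.* For diagonal $P$, the $(2,2)$ entry in Eq. (5) is zero. The off-diagonal entry must then vanish, which requires $P_{22}\eta_2=P_{11}\eta_1s$. Since $s$ takes at least two values, $P=0$. ∎

The second statement means that the perturbation need not be timed to the learning process. It suffices that the gain of the teaching signal varies slightly across stimuli.

**Corollary 2 (cascades).** *Let $n\ge3$ codes be rich and pairwise mismatched. The unperturbed cascade*

$$\dot v_1=-\eta_1\phi_1\sum_jv_j\cdot\phi_j,\qquad \dot v_i=\eta_i\,(v_{i-1}\cdot\phi_{i-1})\,\phi_i\quad(i\ge2)$$

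*diverges for all positive learning rates.*

*Proof.* The teaching matrix is invertible. For diagonal $P$, every diagonal entry in Eq. (5) after the first is zero, so all off-diagonal entries vanish. Entry $(3,1)$ gives $P_{11}=0$. Entries $(i,i-1)$ then give $P_{ii}=0$ for $i\ge2$. ∎

The theorem also shows how to repair the two-stage circuit. Give the late site a copy of the teaching signal with relative strength $\gamma\ge0$:

$$\dot v_2=\eta_2\,(a-\gamma se)\,\phi_2. \tag{12}$$

**Corollary 3 (minimal direct error input).** *Let two codes be rich and mismatched, and let $0<\mu<1$. For any learning rates, the circuit with the late rule (12) is stable if*

$$\gamma\ge\gamma_c=\frac{1-\sqrt{1-\mu^2}}{2(1-\mu^2)},$$

*and it diverges otherwise.*

*Proof.* Apart from the factors $\Gamma$, the teaching matrix has determinant $\eta_1\eta_2s\neq0$. A diagonal solution of Eq. (5) with $P_{22}=0$ is zero. So we may write $P=\operatorname{diag}(k/\eta_1,1/\eta_2)$ with $k\ge0$, and Eq. (5) becomes

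$$ka^2+(k+\gamma-1/s)\,ab+\gamma b^2\ge0\quad\text{for all }a,b.$$

Equivalently, $|\sqrt k-\sqrt\gamma|\le s^{-1/2}\le\sqrt k+\sqrt\gamma$. This can hold for all admissible $s$ only if $2\sqrt\gamma\ge(1-\mu)^{-1/2}-(1+\mu)^{-1/2}$, which is the condition $\gamma\ge\gamma_c$. When that condition holds, $\sqrt k=\sqrt\gamma+(1+\mu)^{-1/2}$ gives a positive definite certificate. ∎

### D. A speed limit set by interleaving

#### 1. Theory

Corollary 1 allows schedules that neglect some stimuli for a very long time. To exclude these, call a schedule *$(\beta,T)$-interleaved* if

$$\frac1T\int_t^{t+T}\phi_1\phi_1^\top\,d\tau\succeq\beta I\quad\text{for all }t\ge0, \tag{13}$$

where $\beta>0$. This is the persistent excitation condition of adaptive control [14].

We now assume that the early code is an expansion of the late code, meaning that $\phi_2=B\phi_1$ for a matrix $B$. By rescaling the weights and rates, we take $|\phi_1|\le1$ and $\|B\|\le1$. Let $\Delta$ be half the difference between the largest and smallest eigenvalues of $B^\top B$. It is positive for mismatched codes.

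Let $\Theta_i$ be the area of the parallelogram spanned by $D\hat\phi_i(x)h$ and $D\hat\phi_i(x)h'$. We say that the codes *differ locally* if $\Theta_1\neq0$ and $\Theta_1\ne\Theta_2$ for some $x,h,h'$. This happens, for example, when the early code resolves every direction in some stimulus plane more finely than the late code does.

**Theorem 2.** *Let $\phi_2=B\phi_1$, normalized as above, and let $0<\mu<1$.*

*(a) Suppose that $\alpha\le1-\mu$, $\eta_1T\ge1$, and*

$$\mu\,\Delta\,\eta_2T\le\tfrac13(1-\mu)^2\sqrt\beta. \tag{14}$$

*Then solutions of Eq. (1) converge to zero exponentially, uniformly over all $(\beta,T)$-interleaved schedules.*

*(b) Suppose that the codes differ locally. There are constants $\beta_0,C_0>0$ that depend only on the codes, and a constant $\alpha_0>0$ that depends only on the codes and $\mu$, with the following property. If $\alpha\le\alpha_0$ and*

$$\mu\,\eta_2T\ge C_0, \tag{15}$$

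*then some smooth $(\beta_0,T)$-interleaved schedule with a periodic stimulus has an exponentially growing solution.*

Fix $\beta\le\beta_0$ and let $\mu\le1/2$. For $\eta_1T\ge1$ and sufficiently small $\alpha$, the two parts place the transition between constant multiples of $1/(\mu T)$. The constants do not depend on $\eta_1$, $\mu$, or $T$.

*Proof of (a).* Take $|v(0)|=1$. Let $\|\cdot\|$ be the $L^2$ norm on $[0,t]$, and let $C$ denote constants independent of $t$ and of the schedule. Equation (2) gives $\dot L_0\le-\frac12a^2+\frac12\mu^2e^2$, so

$$\|a\|\le\mu\|e\|+C. \tag{16}$$

Put $u=v_1+B^\top v_2$. Then $e=u\cdot\phi_1$ and $\dot u=-\eta_1se\,\phi_1+\eta_2a\,B^\top B\phi_1$. The matrix $B^\top B$ is within $\Delta$ of $\kappa I$ for some $\kappa\in[0,1]$. Integrating $u\cdot\dot u$ therefore gives

$$(1-\mu)\eta_1\|e\|^2\le\eta_2\|a\|\big(\|e\|+\Delta\|u\|\big)+C. \tag{17}$$

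For $\tau\ge T$, Eq. (13) implies

$$\sqrt\beta\,|u(\tau)|\le\Big(\frac1T\int_{\tau-T}^\tau e^2\Big)^{1/2}+\int_{\tau-T}^\tau|\dot u|.$$

Take $L^2$ norms, and use Eq. (16) and the hypotheses on the rates:

$$\sqrt\beta\,\|u\|\le\|e\|+T\|\dot u\|+C\le(2+2\mu-\mu^2)\,\eta_1T\,\|e\|+C. \tag{18}$$

Insert Eqs. (16) and (18) into Eq. (17). By Eq. (14), the coefficient of $\|e\|^2$ on the right is at most

$$\eta_1\Big[\mu(1-\mu)+(1-\mu)^2\,\frac{2+2\mu-\mu^2}{3}\Big]<(1-\mu)\eta_1.$$

Hence $\|e\|$, $\|a\|$, $\|b\|$, and $\|u\|$ are bounded. The matrix $B$ is onto because $\phi_2$ spans, so $\phi_2$ also satisfies Eq. (13) with some positive constant. The first inequality in Eq. (18), applied to $v_2$ and $b$, then bounds $\|v_2\|$.

We have shown that $\int_0^\infty|v|^2\le C|v(0)|^2$, and the same holds from any starting time. Since the coefficients of Eq. (1) are bounded, it follows that $|v(t)|\le C|v(\tau)|$ for $t\ge\tau$. Therefore $t|v(t)|^2\le C|v(0)|^2$, and the norm halves within a fixed time. ∎

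Part (b) is proved in Appendix A.

#### 2. Intuition for instability

A fast early site suppresses the error for the current stimulus, but it can carry a large weight error in directions orthogonal to that stimulus. As the stimulus moves, this hidden error is transported with almost no loss. Its damping is of order $1/\eta_1$, a high-gain effect known for single learners [11]. The late site shifts the phase of the feedback acting on the hidden error, and a perturbation can then pump it. The pumping is also of order $1/\eta_1$, so $\eta_1$ cancels from the threshold.

This mechanism can be solved exactly for a tonic input combined with sinusoidal modulation:

$$\phi_i=\big(\sqrt{1-r_i},\ \sqrt{r_i}\cos\omega t,\ \sqrt{r_i}\sin\omega t\big),\qquad0<r_i<1,\quad\omega>0. \tag{19}$$

As in the theory of adaptive notch filters [15], each site then acts as a time-invariant filter. Its response at frequency $\Omega$ is

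$$G_i(\Omega)=\eta_i\,\frac{(1-r_i)\omega^2-\Omega^2}{\mathrm i\Omega\,(\omega^2-\Omega^2)}.$$

The early site has an antiresonance at $\nu=\omega\sqrt{1-r_1}$, where its response vanishes however large $\eta_1$ is. A matched late site is silent at the same frequency. A mismatched one responds with magnitude

$$g=|G_2(\nu)|=\frac{\eta_2\,|r_1-r_2|}{\omega\,r_1\sqrt{1-r_1}}.$$

At this frequency, the nominally slow site is the faster of the two.

**Proposition 1.** *Fix the stimulus (19), the rate $\eta_2$, and $0<\mu<1$. Let $g_c$ be the unique positive solution of*

$$g_c+\operatorname{arccot}g_c=\frac{\pi}{2\mu}.$$

*If $g<g_c$, then for all sufficiently large $\eta_1$, every solution of Eq. (1) decays exponentially under every admissible $s(t)$. If $g>g_c$, then for all sufficiently large $\eta_1$, some admissible $s(t)$ produces exponential growth.*

The proof is in Appendix A. For small $\mu$, the limit is $\eta_2\simeq\pi\omega r_1\sqrt{1-r_1}/(2\mu|r_1-r_2|)$. It is inversely proportional to the perturbation, the mismatch, and the stimulus period, as in Eq. (14).

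## III. DISCUSSION

The ratio of learning rates guarantees stable consolidation when two sites share a code [5]. We have shown that this guarantee is lost under any change in representational similarity between rich codes. Under the assumptions of Theorem 2, the late site must instead be slow compared with the rate at which experience or replay covers the stimuli. A small mismatch therefore matters only when the interleaving time is long.

Two predictions follow within the model. First, slowing a cyclic training protocol at fixed learning rates can destabilize consolidation, and enhancing early plasticity does not remove this effect. Second, a weak error input to the late site can have a large effect, because $\gamma_c\simeq\mu^2/4$. For $\mu=0.2$, a relative strength of about one percent gives stability at all learning rates. This suggests a possible role for climbing fiber collaterals to the cerebellar nuclei [16].

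The instability results concern worst-case schedules, and they make no claim about independently sampled stimuli. The codes are fixed, and weight decay and saturation are omitted. Codes that are mismatched but do not differ locally are covered by Corollary 1 and not by Theorem 2(b). Finally, we have treated the stimulus as an external signal. In the oculomotor integrator of Ref. [5], the network generates its own presynaptic activity. Whether such a network can generate a destabilizing sequence remains open.

## APPENDIX A: METHODS

### 1. Reduction for a fast early site

Fix an analytic periodic stimulus along which both codes span their spaces. Fix $\eta_2$ and $\mu$, and put $\epsilon=1/\eta_1$. Constants in this subsection do not depend on $\epsilon$, $t$, or $s(\cdot)$.

Let $Q_i(t)$ be an isometry from $\mathbb R^{N_i-1}$ onto $\hat\phi_i(t)^\perp$ that evolves by parallel transport, and define $q_i$ by

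$$\dot Q_i=-\hat\phi_i\,\dot{\hat\phi}_i^{\top}Q_i,\qquad q_i=Q_i^\top\dot{\hat\phi}_i/|\phi_i|.$$

Write $q=q_1$. Let the matrix $Z(t)$ be the unique solution, bounded on $\mathbb R$, of

$$\dot Z=-\phi_2\,\tilde q^\top,\qquad\tilde q=q-\eta_2Z^\top\phi_2. \tag{A1}$$

It exists because the homogeneous equation $\dot Z=\eta_2\phi_2\phi_2^\top Z$ is exponentially stable in reverse time (Appendix B).

Define the hidden error $\zeta=\epsilon\,(Q_1^\top v_1+Z^\top v_2)$. Direct differentiation gives

$$\frac{d}{dt}(Q_1^\top v_1)=-qa,\qquad\frac d{dt}(Z^\top v_2)=qa-\tilde qe.$$

Also $\dot{\hat\phi}_1\cdot v_1=|\phi_1|\,q\cdot Q_1^\top v_1$. Equation (1) therefore becomes

$$\begin{aligned}\dot\zeta&=-\epsilon\,\tilde q\,e,\\ \epsilon\,\dot e&=|\phi_1|^2\,(q\cdot\zeta-se)+\epsilon\,O(|e|+|v_2|),\\ \dot v_2&=-\eta_2\phi_2\phi_2^\top v_2+\eta_2\,e\,\phi_2.\end{aligned} \tag{A2}$$

For fixed $\epsilon$, the change of variables and its inverse are bounded in time.

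**Lemma 1.** *For small $\epsilon$, every nonzero solution with $|e|+|v_2|\le|\zeta|$ at $t=0$ satisfies $|e|+|v_2|\le C|\zeta|$ for all $t\ge0$, and*

$$\dot\zeta=-\epsilon\,m(t)\,\tilde q\,q^\top\zeta+O\big(\epsilon^2+\epsilon\exp(-ct/\epsilon)\big)\,|\zeta| \tag{A3}$$

*for some $c>0$ and some $m(t)\in[(1+\mu)^{-1},(1-\mu)^{-1}]$. If $s$ is Lipschitz uniformly in $\epsilon$, one may take $m=1/s$, with a remainder that depends on the Lipschitz constant.*

*Proof.* Suppose that $|e|+|v_2|\le M|\zeta|$ on $[0,t]$. The first line of Eq. (A2) gives $|\zeta(\tau)|\le\exp(CM\epsilon(t-\tau))\,|\zeta(t)|$ for $\tau\le t$.

The homogeneous parts of the other two lines decay at rates at least $c/\epsilon$ and $c$. Once $M\epsilon$ is small, variation of constants gives first $|e|\le C_1|\zeta|$ and then $|v_2|\le C_2|\zeta|$, with $C_1$ and $C_2$ independent of $M$. Choose $M>1+C_1+C_2$. By continuity, the assumed bound then holds for all time.

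Next let $E(t,\tau)=\exp(-\epsilon^{-1}\int_\tau^t|\phi_1|^2s)$. The second line of Eq. (A2) gives

$$e(t)=E(t,0)\,e(0)+\int_0^t\partial_\tau E(t,\tau)\,\frac{q(\tau)\cdot\zeta(\tau)+O(\epsilon)|\zeta(\tau)|}{s(\tau)}\,d\tau.$$

The kernel is positive, has mass $1-E(t,0)$, and decays exponentially on the scale $t-\tau\sim\epsilon$. Replacing $q(\tau)\cdot\zeta(\tau)$ by its value at $t$ therefore costs $O(\epsilon)|\zeta(t)|$. Take $m(t)$ to be the normalized kernel average of $1/s$, and substitute into the first line of Eq. (A2). For Lipschitz $s$, this average is $1/s(t)+O(\epsilon)$. ∎

### 2. Proof of Theorem 2(b)

*Choice of the stimulus loop.* For a loop of period one, $Q_i(t+1)=Q_i(t)U_i$, where the orthogonal matrix $U_i$ is the holonomy of code $i$. We seek a loop and a number $\lambda$ such that

$$\lambda\text{ is a simple eigenvalue of }U_1,\qquad\lambda^3\notin\operatorname{spec}U_1,\qquad\lambda\notin\operatorname{spec}U_2. \tag{A4}$$

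These conditions imply $\lambda\neq\pm1$.

Choose $x,h,h'$ at which the codes differ locally, and traverse the parallelogram with sides $\ell h$ and $\ell h'$. By the curvature formula in Appendix B, $U_i=I+\ell^2R_i+O(\ell^3)$. Here $R_i$ is skew-symmetric of rank at most two, and its nonzero eigenvalues, if any, are $\pm\mathrm i\Theta_i$. For small $\ell$, the eigenvalue $\lambda=1+\mathrm i\ell^2\Theta_1+O(\ell^3)$ satisfies Eq. (A4).

Add retraced excursions to the loop until both codes span along it. These do not change the holonomies. Spanning and Eq. (A4) persist under small changes of the loop in $W^{1,1}$, so we may replace the loop by a trigonometric polynomial. We fix this analytic loop, and for now we measure time in units of its period.

*Response of the late site.* Say that a function $F$ has *multiplier* $\kappa$ if $F(t+1)=\kappa F(t)$. Write $\langle F\rangle=\int_0^1F$ and $\|F\|^2=\langle|F|^2\rangle$. Dot products of complex vectors are bilinear.

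For analytic $F$ with multiplier $\lambda$, define $\mathcal SF$ through the unique bounded solution $y$ of

$$\dot y=-\phi_2\,\mathcal SF,\qquad\mathcal SF=F-\eta_2\,\phi_2\cdot y.$$

By uniqueness, $y$ and $\mathcal SF$ have multiplier $\lambda$. Thus $|y|^2$ is periodic, and averaging its derivative gives

$$\operatorname{Re}\langle\overline{\mathcal SF}\,F\rangle=\|\mathcal SF\|^2,\qquad\text{so}\qquad\|\mathcal SF\|\le\|F\|. \tag{A5}$$

We next construct analytic functions $y_0$ and $\mathcal RF$, with multiplier $\lambda$ and independent of $\eta_2$, such that

$$\phi_2\cdot y_0=F,\qquad\dot y_0=-\phi_2\,\mathcal RF. \tag{A6}$$

Write $y_0=Q_2k+(F/|\phi_2|)\hat\phi_2$. Its derivative is parallel to $\phi_2$ exactly when $\dot k=-q_2F$. It has multiplier $\lambda$ when

$$U_2\big(k(0)-\langle q_2F\rangle\big)=\lambda\,k(0).$$

This equation has a unique solution by Eq. (A4). The component of $\dot y_0$ along $\phi_2$ then defines $\mathcal RF$.

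The function $y-y_0/\eta_2$ solves the problem that defines $\mathcal S$, with forcing $-\mathcal RF/\eta_2$. Therefore

$$\eta_2\,\mathcal SF=\mathcal RF-\mathcal S\mathcal RF.$$

By Eq. (A5), $\|\mathcal SF\|\le2\|\mathcal RF\|/\eta_2$. Applying this bound to $\mathcal RF$ in place of $F$ shows that $\eta_2\mathcal SF\to\mathcal RF$ in $L^2$ as $\eta_2\to\infty$.

Let $\zeta_\lambda$ be a unit eigenvector of $U_1$ for $\lambda$, and put

$$Y=q\cdot\zeta_\lambda,\qquad J=\tilde q\cdot\zeta_\lambda.$$

Then $Y$ has multiplier $\lambda$, and $J=\mathcal SY$ by Eq. (A1). We have $Y\not\equiv0$, since otherwise $Q_1\zeta_\lambda$ would be constant and $\lambda$ would equal one. We also have $\mathcal RY\not\equiv0$, since otherwise $y_0$ in Eq. (A6) would be constant, hence zero, and then $Y\equiv0$.

Both functions are analytic, so $\langle|Y\,\mathcal RY|\rangle>0$. Hence $\eta_2\|J\|^2/\langle|JY|\rangle$ has a finite limit as $\eta_2\to\infty$. There is therefore a constant $C_0$, depending only on the codes and the loop, such that for every $0<\mu<1$,

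$$\eta_2=C_0/\mu\quad\Longrightarrow\quad\|J\|^2<\frac\mu2\,\langle|JY|\rangle. \tag{A7}$$

Fix this value of $\eta_2$.

*Choice of the perturbation.* Let $W=JY/\sqrt{|JY|^2+\delta}$. This function is smooth, has multiplier $\lambda^2$, and satisfies $|W|\le1$. By Eq. (A7), for small $\delta>0$ the real number

$$\Lambda=\frac\mu2\,\langle W\bar J\bar Y\rangle-\|J\|^2$$

is positive. Introduce the slow time $\sigma=\epsilon t/(1-\mu^2)$ and the detuning $\vartheta=-\operatorname{Im}\langle\bar JY\rangle$, and set

$$\frac1{s(t)}=\frac{1-\mu\operatorname{Re}\big[W(t)\exp(2\mathrm i\vartheta\sigma)\big]}{1-\mu^2}.$$

Then $|s-1|\le\mu$, and $s$ is smooth and uniformly Lipschitz. So Eq. (A3) holds with $m=1/s$.

*Averaging.* Write Eq. (A3) in an eigenbasis of $U_1$. Each coefficient is a finite sum of terms $F(t)\exp(\mathrm il\vartheta\sigma)$, where $l\in\{0,\pm2\}$ and $F$ has a multiplier of modulus one. The averaged system replaces $F$ by $\langle F\rangle$ if the multiplier is one, and by zero otherwise. In either case, the discarded part of $F$ has a bounded primitive.

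Consider the coordinate $\psi=\bar\zeta_\lambda\cdot\zeta$. A mode with eigenvalue $\lambda'$ enters its equation with multipliers $\bar\lambda\lambda'$, $\lambda\lambda'$, and $\bar\lambda^3\lambda'$. By Eq. (A4), only two terms survive averaging:

$$\frac{d\psi}{d\sigma}=-\langle\bar JY\rangle\,\psi+\frac\mu2\,\langle W\bar J\bar Y\rangle\exp(2\mathrm i\vartheta\sigma)\,\bar\psi.$$

By Eq. (A5), this equation has the solution $\psi=\exp[(\Lambda+\mathrm i\vartheta)\sigma]$. The full averaged system is periodic in $\sigma$, so its period map $\mathcal M$ has spectral radius above one. If $\vartheta=0$, any positive period may be used.

Sample the true solution at multiples of this slow period. Integration by parts and Gronwall's inequality give

$$\zeta_{k+1}=\mathcal M\zeta_k+O(\epsilon)\,|\zeta_k|,$$

uniformly in $k$. Split the space into the spectral subspaces of $\mathcal M$ for eigenvalues of modulus above one and at most one. Choose norms in which $\mathcal M$ expands the first by at least $\varrho_+$ and the second by at most $\varrho_-$, where $\varrho_+>\varrho_->1$.

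For small $\epsilon$, the cone in which the first component dominates is invariant. Within it, that component grows by a factor of at least $\varrho_+-O(\epsilon)>1$ per step. An initial state in this cone with $e=0$ and $v_2=0$ therefore grows exponentially for all $\epsilon\le\epsilon_0(\mu)$.

*Restoring the units.* Given rates that satisfy Eq. (15), run the loop with period $T_0=C_0/(\mu\eta_2)\le T$. In units of $T_0$, the late rate is $C_0/\mu$ and $\epsilon=\alpha\mu/C_0$. So we may take $\alpha_0=C_0\epsilon_0/\mu$. Complete periods fill at least half of any window of length $T$, so Eq. (13) holds with $\beta_0=\frac12\lambda_{\min}\langle\phi_1\phi_1^\top\rangle$. ∎

### 3. Proof of Proposition 1

The early code in Eq. (19) moves along a circle of latitude on the unit sphere. Relative to a parallel frame, its velocity $q$ has constant length and rotates at the rate $\nu=\omega\sqrt{1-r_1}$. Identify the plane with $\mathbb C$, so that $q\propto\exp(\mathrm i\nu t)$. Since $0<\nu<\omega$, the bounded solution of Eq. (A1) gives

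$$\tilde q=\frac{q}{1-G_2(\nu)}=\frac q{1\pm\mathrm ig}.$$

Let $\varphi=\arctan g$, and let $\theta$ be the angle from $\zeta$ to $q$. For the solutions in Lemma 1, $\dot\theta=\nu+O(\epsilon)$ and

$$\frac d{dt}\log|\zeta|=-\epsilon\,|q||\tilde q|\,m\,F(\theta)+O\big(\epsilon^2+\epsilon\exp(-ct/\epsilon)\big),$$

where $F(\theta)=\cos\theta\cos(\theta\mp\varphi)$. The range of $m$ gives

$$mF\ge\frac{F-\mu|F|}{1-\mu^2}. \tag{A8}$$

For $0\le k\le1$, the mean of $|k+\cos\theta|$ is $\frac2\pi(\sqrt{1-k^2}+k\arcsin k)$. Since $2F=\cos\varphi+\cos(2\theta\mp\varphi)$, the mean of $F-\mu|F|$ over one turn is

$$\frac{\cos\varphi}2\Big[1-\frac{2\mu}\pi\,(g+\operatorname{arccot}g)\Big]. \tag{A9}$$

The function $g+\operatorname{arccot}g$ increases strictly from $\pi/2$ to infinity, so $g_c$ is well defined.

If $g<g_c$, Eq. (A9) is positive. For small $\epsilon$, $\log|\zeta|$ then falls by at least a fixed multiple of $\epsilon$ on every turn, whatever $s$ is. The initial states allowed in Lemma 1 span the state space, so all solutions decay exponentially.

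If $g>g_c$, choose a smooth admissible function $m(\theta)$ that nearly attains equality in Eq. (A8), so that $mF$ has negative mean. Solve Eq. (A2) with $s=1/m(\theta)$, starting from a state allowed in Lemma 1. The resulting $s(t)$ is admissible, and it is uniformly Lipschitz because $\dot\theta$ is bounded. Lemma 1 therefore applies with this $m$, and $\log|\zeta|$ rises by at least a fixed multiple of $\epsilon$ on every turn. ∎

## APPENDIX B: STANDARD THEOREMS

**Berger–Wang theorem [17].** For a bounded set of square matrices, let $\Sigma_k$ be the set of products of length $k$. Then $\sup_{M\in\Sigma_k}\|M\|^{1/k}$ and $\sup_{M\in\Sigma_k}\operatorname{rad}(M)^{1/k}$ have the same upper limit as $k\to\infty$, where $\operatorname{rad}$ is the spectral radius.

**Helly's theorem [18].** A family of compact convex subsets of $\mathbb R^k$ has a common point if every subfamily of at most $k+1$ sets does.

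**Persistent excitation [14].** If a bounded signal $\phi(t)$ satisfies Eq. (13), then $\dot y=-\eta\phi\phi^\top y$ is uniformly exponentially stable for every $\eta>0$. This includes every continuous periodic signal whose values span the space.

**Curvature formula [19].** Let $\hat\phi$ be a smooth map into a unit sphere. Parallel transport in $\hat\phi^\perp$ around a parallelogram at $x$ with sides $\ell h$ and $\ell h'$ equals

$$I\pm\ell^2\,(yy'^\top-y'y^\top)+O(\ell^3),\qquad y=D\hat\phi(x)h,\quad y'=D\hat\phi(x)h'.$$

The sign depends on the orientation.
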